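# Adaptive Prescribed Performance Tracking for Uncertain Underwater Vehicles Under Actuator Overloads of Bounded Impulse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underwater vehicles meet loads that temporarily exceed their thruster limits. Gkesoulis et al. recently proposed an adaptive prescribed performance controller for such vehicles. Their theorem requires the limits to dominate the load at all times, by a factor that diverges as the steady-state funnel narrows. We analyze the same controller under repeated overloads. For symmetric, state-dependent inertia, we bound the errors and the performance functions in terms of the overload impulse, provided that the bound fits in the region where the impulse is evaluated. Under an additional uniform Lipschitz condition, a suitably tuned controller matches, up to an explicit factor, any input that achieves a sufficiently small filtered error with a proportional thrust reserve. The amplification constant in this comparison is optimal within a factor of two. For constant symmetric positive definite inertia and linear damping matrices, the closed loop is globally bounded if and only if some admissible input produces a bounded motion. For nonsymmetric inertia the channelwise impulse criterion fails, but the original feasibility condition can still be weakened.

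## I. INTRODUCTION

Autonomous underwater vehicles (AUVs) must follow trajectories with poorly known hydrodynamics and limited thrust. A wave, a pull on the tether, or a sharp turn can briefly demand more force than is available. A tracking guarantee should therefore say which overloads are tolerated and how much accuracy they cost.

Prescribed performance control (PPC) [2] and funnel control [3] keep the error in a chosen envelope without identifying the plant. Under saturation, a fixed envelope requires sufficiently large input limits [4]. Alternatively, one can widen the envelope [5]–[8] or modify the reference [9], [10], and the difficulty is then to bound the modification. In [5] it is bounded when the limits are so large that saturation never occurs, and in [6] the envelope need not be bounded. The global result of [7] assumes input-to-state stability. The recent scheme [11] assumes a bounded-input bounded-state plant, and names feasibility conditions for other coupled plants as a remaining problem. A vehicle that drifts away under constant thrust has neither stability property. Temporary loss of authority is treated through integral conditions in [12], for fixed envelopes, a Euclidean input bound, and a radial feedback that uses known model bounds.

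The closest work is that of Gkesoulis, Vlachos, Fourlas, Bechlioulis, and Karras [1], who extend the adaptation law of [8] to coupled Euler–Lagrange dynamics with componentwise saturation. Their Theorem 1 has three limitations. First, the limit in channel $i$ must exceed a bound on the load by a factor of at least $2\|\rho(0)\|/\rho_{i,\infty}$, where $\rho(0)$ and $\rho_{i,\infty}$ are the initial and final funnel widths. For the yaw channel of their simulation this factor exceeds 150. Second, the hypotheses and proof remain valid with the adaptation switched off, so the theorem covers only cases that nonadaptive PPC also handles. Third, the loss of accuracy is expressed through the saturation mismatch, a closed-loop signal, and is not compared with the loss that is unavoidable.

We address these points without changing the controller. Our contributions are the following.

- For symmetric inertia, we replace domination of the load by a regional condition on the *overload impulse*, the largest integral of the excess load over a time interval. The condition does not tighten when the nominal funnel is made narrower or faster (Theorem 1). For constant inertia and linear damping, both symmetric positive definite, we obtain a global necessary and sufficient condition (Corollary 1).
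- For symmetric inertia and uniformly Lipschitz dynamics, we compare the closed loop with any sufficiently accurate motion, even a noncausal one, that leaves a small thrust reserve (Theorem 2). The amplification constant is optimal within a factor of two, and the order of the reserve is optimal (Proposition 1).
- For the full plant class of [1], we give a feasibility condition that contains that of [1] (Theorem 3). Under added regularity, we identify the exact saturation threshold for arbitrarily accurate local tracking (Corollary 2).

Several ideas come from other fields. The impulse is the burstiness measure of network calculus [13], and comparison with a noncausal input is the viewpoint of competitive control [14]. For a constant matrix, the boundedness asserted in Lemma 2 is a known phenomenon for products of projections [15], Skorokhod maps [16], [18], and piecewise constant subgradient flows [19]. Its proof uses a maximum of quadratic functions over subspaces, a device from the theory of polyhedral hysteresis [17]. We add determinant weights, which give the nearly optimal constant, and allow a time-varying metric.

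Section II describes the model and the objective. Section III recalls the controller and proves the guarantees, Section IV shows their sharpness, and Section V concludes.

## II. PROBLEM FORMULATION

### A. System Dynamics

As in [1], the vehicle obeys
$$M(\eta,\dot\eta)\ddot\eta+C(\eta,\dot\eta)\dot\eta+N(t,\eta,\dot\eta)=u,\qquad u=\operatorname{sat}(\tau),\tag{1}$$
where $\eta\in\mathbb R^m$ and $\operatorname{sat}$ is the projection onto the box $\mathcal U:=\prod_i[-\bar\tau_i,\bar\tau_i]$, with $\bar\tau_i>0$. A *motion* is a solution of (1) under any measurable input with values in $\mathcal U$.

Assumptions 1–4 are those of [1] and hold throughout.

**Assumption 1.** $M$, $C$, and $N$ are continuous and locally Lipschitz in $(\eta,\dot\eta)$. On compact sets of states, $N$ is bounded uniformly in $t$.

**Assumption 2.** $M+M^T$ is positive definite at every state.

**Assumption 3.** The controller measures $\eta$ and $\dot\eta$.

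**Assumption 4.** The reference $\eta_d$ is $C^2$, and $\eta_d,\dot\eta_d,\ddot\eta_d$ are bounded.

The next two assumptions are used only where stated.

**Assumption 5.** $M$ is symmetric.

**Assumption 6.** The local Lipschitz constants of $N$ are uniform in $t$.

Assumption 5 holds for rigid-body inertia with ideal-fluid added mass. We write $G:=M^{-1}$ and $G_s:=(G+G^T)/2$, which is positive definite by Assumption 2. Also, $\|x\|_P:=(x^TPx)^{1/2}$, and $\mathbf e_i$ is the $i$th unit vector. For symmetric positive definite $P$ we have $|x_i|\le\sqrt{(P^{-1})_{ii}}\,\|x\|_P$.

### B. Control Problem

Fix $A=\operatorname{diag}(\alpha_i)$ with $\alpha_i>0$, and set $e:=\eta-\eta_d$ and $s:=\dot e+Ae$. Then
$$M\dot s=h+u,\qquad h(t,\eta,\dot\eta):=-C\dot\eta-N-M(\ddot\eta_d-A\dot e).\tag{2}$$
We call $h$ the *load*. Given radii $r_i>|s_i(0)|$, define the *tube*
$$S(t):=\big\{(\eta,\dot\eta):\ |s_i|\le r_i,\ |e_i|\le\max\{|e_i(0)|,r_i/\alpha_i\}\ \text{for all } i\big\}.$$
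Since $\dot e_i=-\alpha_ie_i+s_i$, a motion stays in the tube as long as $|s_i|\le r_i$ for all $i$. Let $L_i\in(0,\infty)$ be the supremum of $|[G(h+u)]_i|$ over $t\ge0$, the tube, and $u\in\mathcal U$. Thus $|\dot s_i|\le L_i$ in the tube.

The *impulse* of a continuous function $f$ is
$$\mathcal I[f]:=\sup_{0\le t_1\le t_2}\int_{t_1}^{t_2}f(t)\,dt\in[0,\infty].$$
The goal is to bound all closed-loop signals in advance when $|h_i|$ may exceed $\bar\tau_i$ infinitely often.

## III. MAIN RESULTS

### A. Control Design

We recall the controller of [1].

*Step 1:* With $\Delta\tau:=\tau-\operatorname{sat}(\tau)$ and $\beta_i,\ell_i,\rho_{i,\infty}>0$, generate
$$\dot\rho_i=-\beta_i(\rho_i-\rho_{i,\infty})+\ell_i|\Delta\tau_i|,\qquad\rho_i(0)>\max\{|s_i(0)|,\rho_{i,\infty}\}.\tag{3}$$

*Step 2:* Put $\xi_i:=s_i/\rho_i$.

*Step 3:* For $k_i>0$ and an odd, increasing $C^1$ bijection $T:(-1,1)\to\mathbb R$, request
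$$\tau_i=-k_iT(\xi_i).\tag{4}$$

A *tuning* is any such choice of parameters. The closed loop has a unique maximal solution on an interval $[0,t_{\max})$, on which $|\xi_i|<1$ and
$$\rho_i(t)\ge\rho_i^0(t):=\rho_{i,\infty}+(\rho_i(0)-\rho_{i,\infty})e^{-\beta_it}.$$
We call the closed loop *bounded* if $t_{\max}=\infty$ and $\eta,\dot\eta,\rho,\tau$ are bounded. In that case $|s_i(t)|<\rho_i(t)$ for all $t\ge0$.

Let $\theta_i:=T^{-1}(\bar\tau_i/k_i)$. Channel $i$ is *saturated* when $|\xi_i|\ge\theta_i$, and then $u_i=-\bar\tau_i\operatorname{sgn}s_i$. Define the nonincreasing functions
$$b_i(t):=\max\Big\{\theta_i\rho_i^0(t),\ \theta_i\rho_{i,\infty}+\frac{L_i}{\beta_i}\Big\}.\tag{5}$$
They are constant after a finite time, and $b_i(0)\to0$ as $k_i,\beta_i\to\infty$.

### B. Stability and Performance Analysis

**Theorem 1.** Let Assumptions 1–5 hold, and apply (3)–(4) to (1).

*Auxiliary quantities:* Fix a tube. Choose $g_i,\mu_i,\chi>0$ and $\nu\ge0$ such that, in the tube,
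$$G_{ii}\le g_i^2,\qquad M_{ii}\le\mu_i^2,\qquad\sqrt{\det M}\,\prod_ig_i\le\chi,\qquad-\nu M\preceq\dot M\preceq\nu M.\tag{6}$$
The last bound is required almost everywhere along motions. Set
$$\Gamma:=\sqrt{m(4\chi^2-2)},\qquad b(t):=\max_i\frac{b_i(t)}{g_i}.$$
For $\delta\ge0$, define the excess loads and the overload impulse by
$$f_i^\pm(t):=\max\{\pm h_i:(\eta,\dot\eta)\in S(t),\ \pm s_i\ge0\}+\mu_i\delta-\bar\tau_i,\qquad\sigma:=\sum_ig_i\max_\pm\mathcal I[f_i^\pm].$$
Finally, let
$$R:=\sqrt{\|s(0)\|_M^2+\Gamma^2(\sigma+b(0))^2},\qquad\bar s:=R+\sigma.$$

*Feasibility condition:* Suppose that
$$g_i\bar s<r_i\quad(i=1,\dots,m),\qquad\delta\ge\nu\,(m^{3/2}R+\sigma).\tag{7}$$

*(i) Boundedness and prescribed performance:* The closed loop is bounded, $\|s(t)\|_M\le\bar s$, and
$$|\Delta\tau_i(t)|\le\max\Big\{|\Delta\tau_i(0)|,\ \frac{L_i+\beta_ig_i\bar s}{\theta_i\ell_i}\Big\}.$$

*(ii) Adaptive performance bounds:* $\rho_i(t)\le\max\{\rho_i^0(t),\,g_i\bar s/\theta_i\}$.

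*(iii) Position tracking bounds:* $|e_i(t)|\le|e_i(0)|e^{-\alpha_it}+g_i\bar s\,(1-e^{-\alpha_it})/\alpha_i$.

*(iv) Ultimate bounds:* If the last inequality in (7) is strict, then after a finite time
$$\|s\|_M\le\bar s_\infty:=\sigma+\Gamma(\sigma+b(\infty)).$$
In that case $\limsup\rho_i\le g_i\bar s_\infty/\theta_i$ and $\limsup|e_i|\le g_i\bar s_\infty/\alpha_i$.

Constants satisfying (6) exist because $M$ is locally Lipschitz and $\eta,\dot\eta,\ddot\eta$ are bounded in the tube. The number $\chi$ measures the coupling. Hadamard's inequality gives $\chi\ge1$, and $\chi=1$ is possible for constant diagonal inertia. For any constant inertia one may take $\nu=\delta=0$.

The proof uses two lemmas. The first shows that, however far a funnel has widened, its channel applies full thrust once $|s_i|\ge b_i$.

**Lemma 1.** Let (3)–(4) be driven on $[0,t_1)$ by a $C^1$ signal $s$ with $|\dot s_i|\le L_i$. Here $L_i$ may be any positive bound, and it is also used in (5).

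(a) If channel $i$ is unsaturated at time $t$, then $\theta_i\rho_i(t)\le b_i(t)$. Hence $|s_i(t)|\ge b_i(t)$ implies $u_i=-\bar\tau_i\operatorname{sgn}s_i$.

(b) If $|s_i|\le\bar s_i$ on $[t_0,t_1)$, then on that interval
$$\rho_i(t)\le\max\Big\{\frac{\bar s_i}{\theta_i},\ \rho_{i,\infty}+(\rho_i(t_0)-\rho_{i,\infty})e^{-\beta_i(t-t_0)}\Big\},$$
$$|\Delta\tau_i(t)|\le\max\Big\{|\Delta\tau_i(t_0)|,\ \frac{L_i+\beta_i\bar s_i}{\theta_i\ell_i}\Big\}.$$

Consequently, the closed loop is bounded whenever $s$ is bounded on $[0,t_{\max})$.

*Proof.* (a) The case $t=0$ is clear. Otherwise, let $(t_0,t]$ be the longest interval on which the channel is unsaturated. There $\Delta\tau_i=0$, so $\rho_i$ is nonincreasing. If $t_0=0$, then $\rho_i(t)=\rho_i^0(t)$.

If $t_0>0$, the function $\theta_i\rho_i-|s_i|$ vanishes at $t_0$, is differentiable there, and is positive just afterwards. Its derivative at $t_0$ is therefore nonnegative, which gives $\theta_i\beta_i(\rho_i(t_0)-\rho_{i,\infty})\le L_i$. The claim follows from $\rho_i(t)\le\rho_i(t_0)$.

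(b) When $\rho_i>\bar s_i/\theta_i$, we have $\Delta\tau_i=0$ and $\dot\rho_i\le0$. So if $\rho_i(t)>\bar s_i/\theta_i$, the same holds on all of $[t_0,t]$, and integrating (3) gives the first bound.

When $\Delta\tau_i\ne0$, we have $|\xi_i|>\theta_i$ and
$$\rho_i\frac{d}{dt}|\xi_i|=\dot s_i\operatorname{sgn}s_i-|\xi_i|\dot\rho_i\le L_i+\beta_i\bar s_i-\theta_i\ell_i|\Delta\tau_i|.$$
Since $|\Delta\tau_i|$ is then an increasing function of $|\xi_i|$, the second bound follows.

Finally, if $s$ is bounded in closed loop, then so are $e$, $\dot e$, and $\dot s$. By (b), $(\xi,\rho)$ stays in a compact subset of $(-1,1)^m\times(0,\infty)^m$. Hence $t_{\max}=\infty$. ∎

The second lemma handles the coupling. A channel with small error may be pushed arbitrarily, and this moves the other channels. The lemma bounds how far such effects can accumulate.

**Lemma 2.** On $[0,t_1)$, let $P$, $y$, and $w$ be locally Lipschitz, with $w>0$ nonincreasing. Let $P(t)$ be symmetric positive definite and satisfy (6), with $(P,P^{-1})$ in place of $(M,G)$. Suppose that, for almost all $t$ and all $i$,
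$$|y_i|\ge g_iw\quad\Longrightarrow\quad(P\dot y)_i\operatorname{sgn}y_i\le-\mu_i\delta.\tag{8}$$
Put $R:=(\|y(0)\|_P^2+\Gamma^2w(0)^2)^{1/2}$, and assume $\varepsilon:=\delta/\sqrt m-m\nu R\ge0$. Then
$$\|y(t)\|_P\le\max\{\Gamma w(t_0),\ R-\varepsilon(t-t_0)\}\le R,\qquad0\le t_0\le t<t_1.\tag{9}$$

*Proof.* Let $Q:=P^{-1}$. For $J\subseteq\{1,\dots,m\}$, define
$$Y_J:=y_J^TQ_{JJ}^{-1}y_J,\qquad\chi_J^2:=\frac{\prod_{j\in J}g_j^2}{\det Q_{JJ}},\qquad p_J:=|J|(4\chi_J^2-2)w^2,$$
where $Q_{JJ}^{-1}$ means $(Q_{JJ})^{-1}$, $Y_\emptyset=0$, and $\chi_\emptyset=1$. The vector
$$x:=y-Q_{\cdot J}Q_{JJ}^{-1}y_J$$
is the $P$-orthogonal projection of $y$ onto $\{x_J=0\}$, and $\|x\|_P^2=\|y\|_P^2-Y_J$.

For $i\notin J$, write $J':=J\cup\{i\}$ and define $\omega\in(0,1]$ by $\omega g_i^2=Q_{ii}-Q_{iJ}Q_{JJ}^{-1}Q_{Ji}$. The Schur complement formulas and the Cauchy–Schwarz inequality give
$$\chi_{J'}^2=\frac{\chi_J^2}{\omega},\qquad Y_{J'}=Y_J+\frac{x_i^2}{\omega g_i^2},\qquad|y_i-x_i|^2\le g_i^2(1-\omega)Y_J.\tag{10}$$
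In particular, $1\le\chi_J\le\chi$ and $p_J\le|J|\Gamma^2w^2/m$.

We use the Lyapunov function
$$\Phi:=\max_J\big(\|y\|_P^2-Y_J+p_J\big).$$
It is positive and locally Lipschitz in $t$, and
$$\|y\|_P^2\le\Phi\le\|y\|_P^2+\Gamma^2w^2.$$
Consider a time at which $\Phi>\Gamma^2w^2$. Let $J$ be a maximizer, $n:=|J|$, and $x$ the corresponding projection. The full index set has value at most $\Gamma^2w^2$, so $n\le m-1$. Therefore
$$\|x\|_P^2=\Phi-p_J\ge\Phi/m.\tag{11}$$
Comparing $J$ with $\emptyset$ gives $Y_J\le p_J$.

We next show that (8) applies to every $i\notin J$. Put $\Xi:=4\chi_J^2-2\ge2$. Comparing $J$ with $J'$ and using (10), we obtain
$$\begin{aligned}
\frac{x_i^2}{g_i^2}&\ge\omega(p_{J'}-p_J)=(1-\omega)p_J+w^2\big[2(n+1)(1-\omega)+\Xi\big]\\
&\ge(1-\omega)p_J+w^2\big[2n(1-\omega)+\Xi/2\big]+w^2\\
&\ge\big(\sqrt{(1-\omega)p_J}+w\big)^2.
\end{aligned}$$
The last step uses $2n(1-\omega)+\Xi/2\ge2\sqrt{n(1-\omega)\Xi}$ and $p_J=n\Xi w^2$. By (10) and $Y_J\le p_J$, it follows that $|x_i|\ge|y_i-x_i|+g_iw$. Thus $y_i$ has the sign of $x_i$, and $|y_i|\ge g_iw$. Since $x_J=0$, (8) and (11) yield
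$$x^TP\dot y\le-\delta\sum_i\mu_i|x_i|\le-\delta\|x\|_P\le-\delta\sqrt{\Phi/m}.\tag{12}$$

It remains to account for the variation of $P$. The bound $-\nu P\preceq\dot P\preceq\nu P$ passes to inverses and to principal submatrices. Hence $|\frac{d}{dt}\log\chi_J^2|\le n\nu$. Since $4\chi_J^2\le2\Xi$ and $\dot w\le0$, we get $\dot p_J\le2n\nu p_J$. At almost every time, $\dot\Phi$ is the derivative of a maximizing term, so
$$\begin{aligned}
\dot\Phi&\le2x^TP\dot y+\nu(\|y\|_P^2+Y_J)+2n\nu p_J\\
&\le2x^TP\dot y+\nu\|x\|_P^2+2(n+1)\nu p_J\le2x^TP\dot y+2m\nu\Phi.
\end{aligned}$$
By (12), the function $\phi:=\sqrt\Phi$ satisfies
$$\dot\phi\le m\nu(\phi-R)-\varepsilon\qquad\text{almost everywhere on }\{\phi>\Gamma w\}.$$
Since $\phi(0)\le R$ and $\Gamma w\le R$, Grönwall's inequality gives $\phi\le R$. Then $\dot\phi\le-\varepsilon$ almost everywhere on $\{\phi>\Gamma w\}$, which implies (9). ∎

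*Proof of Theorem 1.* Let $[0,t_1)\subseteq[0,t_{\max})$ be the maximal interval on which $|s_i|<r_i$ for all $i$. We subtract from $s$ the part caused by accumulated overload, and apply Lemma 2 to the rest.

The functions $f_i^\pm$ are bounded and continuous, since the maxima are taken over fixed compact sets in the coordinates $(e,s)$. Define
$$q_i^\pm(t):=\int_0^tf_i^\pm-\min_{0\le t'\le t}\int_0^{t'}f_i^\pm.$$
These functions are Lipschitz and vanish at $0$. They satisfy $0\le q_i^\pm\le\mathcal I[f_i^\pm]$, and $\dot q_i^\pm\ge f_i^\pm$ almost everywhere. With $\psi(v):=\min\{1,\max\{0,v\}\}$, set
$$q_i:=\psi\Big(\frac{s_i}{\theta_i\rho_{i,\infty}}\Big)q_i^+-\psi\Big(\frac{-s_i}{\theta_i\rho_{i,\infty}}\Big)q_i^-.\tag{13}$$
Since $b_i>\theta_i\rho_{i,\infty}$, we have $q_i=\pm q_i^\pm$ near every time at which $\pm s_i\ge b_i$. Moreover,
$$\|Gq\|_M\le\sum_ig_i|q_i|\le\sigma.$$

Let $y:=s-Gq$ and $w:=\sigma+b$. Then $y(0)=s(0)$ and
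$$M\dot y=h+u-\dot q+\dot MGq,\qquad|(\dot MGq)_i|\le\nu\mu_i\sigma.$$
If $\pm y_i\ge g_iw$, then $\pm s_i\ge b_i$, and Lemma 1(a) gives $\pm u_i=-\bar\tau_i$. At almost all such times,
$$\pm(M\dot y)_i\le\pm h_i-\bar\tau_i-f_i^\pm+\nu\mu_i\sigma\le-\mu_i(\delta-\nu\sigma).$$
By (7), Lemma 2 applies with $P=M$ and with $\delta-\nu\sigma$ in place of $\delta$. It gives $\|s\|_M\le R+\sigma=\bar s$. Hence $|s_i|\le g_i\bar s<r_i$, and so $t_1=t_{\max}$.

Lemma 1 now proves (i) and (ii), and integrating $\dot e_i=-\alpha_ie_i+s_i$ proves (iii). In case (iv) we have $\varepsilon>0$. Choose $t_0$ with $b(t_0)=b(\infty)$. By (9), $\|s\|_M\le\bar s_\infty$ for $t\ge t_0+R/\varepsilon$. The limits superior follow from Lemma 1(b), the inequality $g_i\bar s_\infty\ge\theta_i\rho_{i,\infty}$, and the equation for $e_i$. ∎

**Remark 1.** Suppose that $M$ is constant and symmetric and that $h$ depends only on $t$. With $\nu=\delta=0$ and large radii, (7) reduces to $\sigma<\infty$. This is necessary for every controller, because integrating (2) along any motion gives
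$$\mathcal I[\pm h_i-\bar\tau_i]\le2\mu_i\sup_t\|s\|_M.$$
The same inequality shows that any fixed bounded funnel is violated by a sufficiently large finite impulse. Theorem 1 therefore covers cases in which adaptation is indispensable.

**Remark 2.** The tuning enters (7) only through $b(0)$. Increasing $k_i$ or $\beta_i$, or decreasing $\rho_{i,\infty}$, preserves feasibility, and $\ell_i>0$ is arbitrary. This supports the tuning advice in [1, Remark 3].

For the linear low-speed model, the result becomes global and exact.

**Corollary 1.** Consider $M\ddot\eta+D\dot\eta+N_0(t)=u$, where $M$ and $D$ are constant, symmetric, and positive definite, and $N_0$ is bounded and continuous. The following are equivalent.

(a) Some motion has $\eta$ and $\dot\eta$ bounded on $[0,\infty)$.

(b) $\mathcal I[\pm N_{0,i}-\bar\tau_i]<\infty$ for all $i$ and both signs.

(c) The closed loop is bounded for every initial state, every tuning, and every reference satisfying Assumption 4.

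*Proof.* Clearly (c) implies (a). Integrating $\frac{d}{dt}(M\dot\eta+D\eta)=u-N_0$ shows that (a) implies (b).

Assume (b). The identity
$$\frac{d}{dt}\|\dot\eta\|_M^2=-2\|\dot\eta\|_D^2+2\dot\eta^T(u-N_0)$$
bounds $\dot\eta$, and hence $\ddot\eta$ and $\dot s$, on $[0,t_{\max})$. Use the bounds on $\dot s_i$ as $L_i$ in Lemma 1. Construct $q$ as in (13) from $f_i^\pm:=\mp N_{0,i}-\bar\tau_i$. By (b), $q$ is bounded.

Put $y:=\eta+D^{-1}(M\dot\eta-q)$. Then $D\dot y=u-N_0-\dot q$, and $s-Ay$ is bounded. So whenever $\pm y_i$ exceeds a sufficiently large constant, we have $\pm s_i\ge b_i(0)$ and $\pm(D\dot y)_i\le0$ almost everywhere. Lemma 2, with $P=D$ and $\nu=\delta=0$, bounds $y$. Hence $s$ is bounded, and Lemma 1 gives (c). ∎

### C. Comparison With Arbitrary Inputs

The competing input below may be chosen with full knowledge of the model and of future disturbances.

**Theorem 2.** Let Assumptions 1–6 hold. Fix a tube and constants as in (6). There is a constant $c\ge0$, independent of the tuning, with the following property.

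*Feasibility condition:* Let $\varsigma\ge0$ and $w:=\varsigma+b(0)$ satisfy $g_i(\varsigma+2\Gamma w)\le r_i$ for all $i$. Suppose that some motion from the same initial state has filtered error $s^*$ and input $u^*$ with
$$|s_i^*(t)|\le g_i\varsigma,\qquad|u_i^*(t)|\le\bar\tau_i-cw\qquad(t\ge0,\ i=1,\dots,m).$$

*Conclusion:* The closed loop is bounded, and
$$\|s-s^*\|_M\le\Gamma w,\qquad|s_i|\le g_i\big[(1+\Gamma)\varsigma+\Gamma b(0)\big].\tag{14}$$
Parts (ii) and (iii) of Theorem 1 hold with $\bar s$ replaced by $\varsigma+\Gamma w$. If $M$ is constant and $h$ depends only on $t$, one can take $c=0$.

*Proof.* Let $y:=s-s^*$, and consider the maximal initial interval on which $|y_i|<2g_i\Gamma w$ for all $i$. There both motions lie in the tube, and
$$|e_i-e_i^*|\le2g_i\Gamma w/\alpha_i,\qquad|\dot e_i-\dot e_i^*|\le4g_i\Gamma w.$$
With stars denoting values along the competing motion,
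$$M\dot y=u-u^*+\big[h-h^*-(M-M^*)\dot s^*\big].$$
By Assumptions 1, 4, and 6 and $|\dot s_i^*|\le L_i$, each component of the bracket has magnitude at most $c'w$. The constant $c'$ depends neither on the tuning nor on $\varsigma$.

Set $c:=c'+m^{3/2}\nu\Gamma\max_i\mu_i$. If $\pm y_i\ge g_iw$, then $\pm s_i\ge b_i$, so Lemma 1(a) gives
$$\pm(M\dot y)_i\le-(c-c')w\le-\mu_im^{3/2}\nu\Gamma w.$$
Since $y(0)=0$, Lemma 2 applies with $R=\Gamma w$ and $\varepsilon=0$, and yields $\|y\|_M\le\Gamma w$. The interval is therefore $[0,t_{\max})$, and the conclusions follow from Lemma 1 as before. In the special case, take $c'=\nu=0$. ∎

As $k_i,\beta_i\to\infty$, the bound on $|s_i|$ in (14) tends to $(1+\Gamma)g_i\varsigma$. The controller needs no knowledge of $\varsigma$ or $u^*$.

### D. Nonsymmetric Inertia

We now drop Assumption 5. Following [1], let
$$F_i(\xi):=\int_0^\xi\operatorname{sat}_i(k_iT(v))\,dv,\qquad V:=\sum_i\rho_iF_i(\xi_i),$$
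where $\operatorname{sat}_i$ is the projection onto $[-\bar\tau_i,\bar\tau_i]$.

**Theorem 3.** Under Assumptions 1–4, each of the following conditions implies that the closed loop is bounded.

*Feasibility condition (A):* Fix a tube, a number $\gamma\in[0,1)$, and a $C^1$ function $d$ with $|d_i(t)|\le\gamma\bar\tau_i$. Define
$$f(t):=\max_{(\eta,\dot\eta)\in S(t),\ z\in\partial\mathcal U}\big[(z-d)^TG(h-z)-\dot d^Ts\big],\qquad B:=\sum_i\bar\tau_i\max\{|s_i(0)|,b_i(0)\}.$$
The condition is
$$R':=\frac{(1+\gamma)B+\mathcal I[f]}{1-\gamma}<\min_i\bar\tau_ir_i.$$
It gives $\sum_i\bar\tau_i|s_i(t)|\le R'$.

*Feasibility condition (B):* For some $\Lambda_i>0$, put
$$\bar\rho_i:=\max\Big\{\rho_i(0),\rho_{i,\infty}+\frac{\ell_i\Lambda_i}{\beta_i}\Big\},\qquad a_i:=\beta_i(\bar\rho_i-\rho_{i,\infty}),\qquad\vartheta_i:=T^{-1}\Big(\frac{\bar\tau_i+\Lambda_i}{k_i}\Big).$$
Let $D_0$ be the supremum of $(\|Gh\|+\|a\|)/\lambda_{\min}(G_s)$ over $t\ge0$ and the tube with radii $\bar\rho_i$. The condition is
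$$\bar V:=\max\{V(0),\|\bar\rho\|D_0\}<\min_i\bar\rho_iF_i(\vartheta_i).\tag{15}$$
It gives $|s_i(t)|<\vartheta_i\bar\rho_i$.

In both cases, Lemma 1(b) bounds $\rho$ and $\Delta\tau$ explicitly.

*Proof.* Write $z:=-u$, so that $\dot s=G(h-z)$ and $z_i=F_i'(\xi_i)$.

(A) Let $E_i(\xi):=F_i(\xi)-F_i(\theta_i)+\bar\tau_i\theta_i$. This function is even and convex, and equals $\bar\tau_i|\xi|$ for $|\xi|\ge\theta_i$. Hence $W:=\sum_i\rho_iE_i(\xi_i)$ satisfies
$$\sum_i\bar\tau_i|s_i|\le W\le\sum_i\bar\tau_i\max\{|s_i|,\theta_i\rho_i\}.\tag{16}$$
Moreover,
$$\dot W=z^T\dot s+\sum_i\dot\rho_i\,[E_i(\xi_i)-z_i\xi_i]\le z^T\dot s.$$
Indeed, the bracket vanishes in a saturated channel. In an unsaturated channel it is nonnegative and $\dot\rho_i\le0$.

Work on the maximal initial interval where $|s_i|<r_i$ for all $i$, and put $U:=W-d^Ts$. By (16), $(1-\gamma)W\le U\le(1+\gamma)W$. By Lemma 1(a), $U\le(1+\gamma)B$ at $t=0$ and whenever no channel is saturated. At all other times $z\in\partial\mathcal U$, so $\dot U\le f$. Integrating from the supremum of the preceding times of the first kind gives $U\le(1+\gamma)B+\mathcal I[f]$. Thus $W\le R'$, the interval is $[0,t_{\max})$, and Lemma 1 applies.

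(B) Since $F_i$ is convex and nonnegative with $F_i(0)=0$,
$$\rho_i\le\bar\rho_i\quad\Longrightarrow\quad\bar\rho_iF_i(s_i/\bar\rho_i)\le\rho_iF_i(\xi_i)\le V.\tag{17}$$
Hence $|s_i|<\vartheta_i\bar\rho_i$ for all $i$ at $t=0$. Consider the maximal initial interval on which this holds. There $\rho_i\ge\bar\rho_i$ implies $|\Delta\tau_i|<\Lambda_i$ and $\dot\rho_i<0$, so $\rho_i\le\bar\rho_i$ throughout.

As in [1], the inequalities $0\le F_i(\xi_i)\le z_i\xi_i\le|z_i|$ and $-\dot\rho_i\le a_i$ give
$$V\le\|\bar\rho\|\|z\|,\qquad\dot V\le z^TG(h-z)+\|a\|\|z\|.$$
If $V>\bar V$, then $\|z\|>D_0$ and $\dot V<0$. Thus $V\le\bar V$. By (15) and (17), each $|s_i|$ stays a fixed distance below $\vartheta_i\bar\rho_i$. The interval is therefore $[0,t_{\max})$, and Lemma 1 applies. ∎

**Remark 3.** The hypotheses of [1, Theorem 1] imply $\rho_{i,\infty}F_i(\vartheta_i)>C^\Lambda$ for all $i$, by inequality (33) there. Their constant $C^\Lambda$ is at least $\bar V$, because it is formed in the same way from an upper bound on $V(0)$ and a set containing our tube. Every case covered by [1] therefore satisfies (B), which has $\bar\rho_i$ in place of the smaller $\rho_{i,\infty}$. In (A) with $d=0$, we have $\mathcal I[f]=0$ as soon as $\min_i\bar\tau_i\ge\|Gh\|/\lambda_{\min}(G_s)$ in the tube, with no additional factor.

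Let $u_d(t):=-h(t,\eta_d,\dot\eta_d)$ be the input that produces exact tracking.

**Corollary 2.** Let Assumptions 1–4 and 6 hold.

(a) Suppose that $\sup_t|u_{d,i}|<\bar\tau_i$ for all $i$, and that $M$ is symmetric or $u_d$ is uniformly continuous. For all sufficiently small radii, the closed loop is bounded with $|s_i|<r_i$, provided that $|e_i(0)|\le r_i/\alpha_i$ and that $|s_i(0)|$ and $b_i(0)$ are small enough.

(b) If there are motions with arbitrarily small $\sup_{t\ge0}(\|e\|+\|s\|)$, then $u_d(t)\in\mathcal U$ for all $t$.

*Proof.* (a) As the radii tend to zero, $h+u_d\to0$ uniformly on the tube. If $M$ is symmetric, small radii and a small $\delta>0$ give $\sigma=0$. Then (7) holds when $s(0)$ and $b(0)$ are small.

If $u_d$ is uniformly continuous, use (A) with
$$d(t):=-\frac1\varepsilon\int_t^{t+\varepsilon}u_d,\qquad\gamma:=\max_i\sup_t\frac{|u_{d,i}|}{\bar\tau_i}.$$
The expression maximized in $f$ equals
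$$-(z-d)^TG_s(z-d)+(z-d)^TG(h-d)-\dot d^Ts.$$
Its first term is bounded above by a negative constant, because $\|z-d\|\ge(1-\gamma)\min_i\bar\tau_i$. The other two terms become uniformly small if we first take $\varepsilon$ small and then the radii small. Thus $\mathcal I[f]=0$, and (A) holds for small $B$.

(b) Along such motions $M$ and $\dot M$ are uniformly bounded. On any fixed interval,
$$\int_{t_1}^{t_2}(h+u)=[Ms]_{t_1}^{t_2}-\int_{t_1}^{t_2}\dot Ms\to0.$$
Since $h\to-u_d$, we obtain $|\int_{t_1}^{t_2}u_{d,i}|\le\bar\tau_i(t_2-t_1)$. The claim follows from continuity of $u_d$. ∎

## IV. SHARPNESS OF THE GUARANTEES

This section tests the amplification constant, the symmetry assumption, and the thrust reserve on explicit examples. Take constant $M$ with $G_{ii}=1$, together with $\eta_d=0$, $C=0$, and $N=MA\dot\eta-h$. Then (2) holds with a load $h$ of our choice.

### A. Construction of Adverse Loads

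Fix $\varsigma\ge0$. A *move in channel $i$* replaces $y\in\mathbb R^m$ by $y'=y+\lambda G\mathbf e_i$, where $\lambda$ is any real number with $|y_i'|\le\varsigma$.

**Lemma 3.** Fix a finite or infinite sequence of moves starting at $s(0)$, and fix a tuning. There are a continuous load $h(t)$ and a motion with $s^*(0)=0$ and $|s_i^*|\le\varsigma$ such that, in closed loop, $s-s^*$ visits every point of the sequence. The load is bounded by a constant depending only on $M$ and $\mathcal U$.

*Proof.* We prescribe $C^1$ functions $y$ and $s^*$, spending at least one time unit on each move. First hold $y$ fixed and bring $s^*$ along a segment to $-\varsigma\operatorname{sgn}(\lambda)\mathbf e_i$, with $\|\dot s^*\|\le1$. Then hold $s^*$ fixed and carry out the move with $M\dot y=v\mathbf e_i$, where $v$ is continuous, $\lambda v\ge0$, and $|v|\le\bar\tau_i$. After the last move, if there is one, hold both functions fixed.

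Drive (3)–(4) with $s:=y+s^*$. By Lemma 1(b), this defines a continuous $u$ for all $t\ge0$. Put
$$h:=M\dot s-u,\qquad u^*:=u-M\dot y.$$
By uniqueness, $s$ is the closed-loop error for this load. Also $M\dot s^*=h+u^*$.

It remains to check that $u^*\in\mathcal U$. While $y$ moves, $y_i$ is monotone and ends in $[-\varsigma,\varsigma]$, so $\lambda s_i\le0$. Hence $u_i$ and $v$ do not have opposite signs, and $|u_i-v|\le\bar\tau_i$. In the other channels, and whenever $y$ is at rest, $u^*$ agrees with $u$. ∎

### B. Lower Bounds

**Proposition 1.**

*(i) Amplification constant:* For every $m\ge2$ and $\chi\ge1$, there is a constant symmetric positive definite $M$, with $G_{ii}=1$ and $\sqrt{\det M}=\chi$, for which the first inequality in (14) is false with any constant below $\sqrt m\,\chi$ in place of $\Gamma$. This holds for every tuning. By comparison, $\Gamma<2\sqrt m\,\chi$.

*(ii) Symmetry:* There is a constant nonsymmetric $M$ satisfying Assumption 2 with the following property. For every tuning, there are arbitrarily small initial errors and corresponding loads $h(t)\in\mathcal U$ for which the closed-loop error is unbounded.

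*(iii) Reserve:* For every $\varsigma\in(0,1/2]$, there are two scalar plants such that each admits a motion with $|s^*|\le\varsigma$ and $|u^*|\le\bar\tau-\varsigma/2$, but no deterministic causal controller keeps $s$ bounded in both. For these plants, $c$ in Theorem 2 is independent of $\varsigma$.

*Proof.* (i) Let $\Delta:=\sqrt{(1-\chi^{-2})/(m-1)}$ and $\kappa_j:=1-(j-1)\Delta^2$. For $j<m$, choose $\varphi_j\in(0,\pi/2]$ with $\sin^2\varphi_j=\kappa_{j+1}/\kappa_j$. Starting from $\mathbf n_1:=\mathbf e_1$ and $\zeta_1:=\varsigma\mathbf e_1$, with $\varsigma>0$, define
$$\mathbf n_{j+1}:=\cos\varphi_j\frac{\zeta_j}{\|\zeta_j\|}+\sin\varphi_j\,\mathbf e_{j+1},\qquad\zeta_{j+1}:=-\zeta_j+\frac{\varsigma+\|\zeta_j\|\cos\varphi_j}{\sin\varphi_j}\,\mathbf e_{j+1}.$$
The $\mathbf n_j$ are unit vectors that do not depend on $\varsigma$. Let $G$ be their Gram matrix. Then $G_{ii}=1$ and $\det G=\prod_j\sin^2\varphi_j=\chi^{-2}$.

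Introduce $\zeta\in\mathbb R^m$ by $y_i=\mathbf n_i^T\zeta$. Then $\|y\|_M=\|\zeta\|$, and the orthogonal projections onto the hyperplanes $\mathbf n_i^T\zeta=\pm\varsigma$ are moves.

We claim that, from any point of $\mathbb R^j:=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$, finitely many moves in channels $1,\dots,j$ lead arbitrarily close to either of $\pm\zeta_j$. This is clear for $j=1$. Suppose that it holds for $j$. In $\mathbb R^{j+1}$, those channels can then approximate the orthogonal projection of any point onto the line $-\zeta_j+\mathbb R\mathbf e_{j+1}$. Channel $j+1$ projects onto the hyperplane $\mathbf n_{j+1}^T\zeta=\varsigma$, which meets this line at $\zeta_{j+1}$.

A round of these two projections contracts the line toward $\zeta_{j+1}$ by the factor $\cos^2\varphi_j<1$. By continuity, any finite number of rounds can be approximated by moves. This proves the claim for $\zeta_{j+1}$, and symmetry gives it for $-\zeta_{j+1}$.

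Put $X_j:=\sqrt{\kappa_j}\|\zeta_j\|/\varsigma$. Since $\cos\varphi_j=\Delta/\sqrt{\kappa_j}$, we have
$$X_1=1,\qquad X_{j+1}^2=X_j^2+2\Delta X_j+\kappa_j.$$
If $X_j^2\ge j$, then $X_j\ge\sqrt{j-1}\ge(j-1)\Delta$, so $2\Delta X_j+\kappa_j\ge1$. By induction $X_m^2\ge m$, that is, $\|\zeta_m\|\ge\sqrt m\,\chi\varsigma$.

Lemma 3, with $s(0)=0$, now gives loads for which $\|s-s^*\|_M$ reaches any value below $\sqrt m\,\chi\varsigma$. Theorem 2 applies with $g_i=1$, $c=0$, and large radii. Since $b(0)$ is bounded independently of $\varsigma$, letting $\varsigma\to\infty$ proves (i).

(ii) Take $\varsigma=0$ and
$$G=\begin{pmatrix}1&-2\\2&1\end{pmatrix},$$
so that $M+M^T=\frac25I$. The moves $(x,0)\mapsto(0,-2x)\mapsto(-4x,0)$ can be repeated indefinitely from any $x\ne0$. Lemma 3 gives an unbounded $s$ with $s^*\equiv0$, and hence $h=-u^*\in\mathcal U$. The channelwise overload impulses are zero, so Theorem 1 fails without Assumption 5.

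(iii) Let $m=1$, $M=1$, $\bar\tau=1$, $s(0)=0$, and $h=s\pm p(t)$. Here $p=0$ on $[0,1]$, $p$ rises linearly to $1+\varsigma/2$ on $[1,1+\varsigma/4]$, and $p$ is constant afterwards. The motion $s^*=\mp\varsigma\min\{t,1\}$ has $|u^*|\le1-\varsigma/2$. Since $h-h^*=s-s^*$, the constant $c$ is independent of $\varsigma$.

A deterministic causal controller produces the same $s(1)$ in both plants. Choose the plant for which $x:=\pm s$ satisfies $x(1)\ge0$. From $\dot x\ge x+p-1$ we get
$$x(1+\varsigma/4)\ge1-e^{\varsigma/4}>-\varsigma/2.$$
Afterwards $\dot x\ge x+\varsigma/2$, so $x\to\infty$. ∎

## V. CONCLUSION

For symmetric inertia, the controller of [1] tolerates repeated overloads whose impulse satisfies (7). Under the conditions of Theorem 2, it stays close to any competing motion, with an amplification constant that is optimal within a factor of two. For nonsymmetric inertia, Theorem 3 weakens the feasibility condition of [1]. The guarantees are global for the linear low-speed model and regional for general nonlinear vehicles. We have not obtained a global criterion for vehicles with nonlinear drag.

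## REFERENCES

[1] A. K. Gkesoulis, C. Vlachos, G. K. Fourlas, C. P. Bechlioulis, and G. C. Karras, "Adaptive prescribed performance trajectory tracking for uncertain autonomous underwater vehicles with input saturation," arXiv:2610.20957, 2026.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[4] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, pp. 532–538, 2010.

[5] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, no. 8, pp. 5368–5382, 2024.

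[6] T. Berger, "An improved input-constrained funnel controller for nonlinear systems," arXiv:2506.18417, 2025.

[7] P. S. Trakas and C. P. Bechlioulis, "Adaptive performance control for input constrained MIMO nonlinear systems," *IEEE Trans. Syst., Man, Cybern.: Syst.*, vol. 54, no. 12, pp. 7733–7745, 2024.

[8] A. K. Gkesoulis and C. P. Bechlioulis, "A low-complexity adaptive performance control scheme for unknown nonlinear systems subject to input saturation," *IEEE Control Syst. Lett.*, vol. 9, pp. 2115–2120, 2025.

[9] F. Fotiadis and G. A. Rovithakis, "Input-constrained prescribed performance control for high-order MIMO uncertain nonlinear systems via reference modification," *IEEE Trans. Autom. Control*, vol. 69, no. 5, pp. 3301–3308, 2024.

[10] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, and C. P. Bechlioulis, "Prescribed performance control of uncertain MIMO nonlinear systems with coupled and constrained inputs," *IEEE Control Syst. Lett.*, vol. 10, pp. 97–102, 2026.

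[11] J. Ni, X. Huang, G. A. Rovithakis, and Y. Yan, "Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme," arXiv:2609.00827, 2026.

[12] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[13] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, pp. 114–131, 1991.

[14] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[15] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[16] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, pp. 31–62, 1991.

[17] P. Krejčí, "Evolution variational inequalities and multidimensional hysteresis operators," in *Nonlinear Differential Equations*, Research Notes in Mathematics, vol. 404. Chapman & Hall/CRC, 1999, pp. 47–110.

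[18] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwend.*, vol. 20, no. 4, pp. 817–844, 2001.

[19] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems," arXiv:1807.08139, 2018.
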